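# Optimal Uniform Convergence Rates for Nonparametric Regression on Expanding Sets with a Small Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the best possible uniform convergence rate in the regression model that Hirukawa, Murtazashvili and Prokhorov use for beta kernel smoothing. In this model, the design density $f$ on $[0,1]^p$ and its product with the regression function have second derivatives bounded by a constant, which we take sufficiently large, and $E(|Y|^{2+\delta}\mid \mathbf X)f$ is bounded. We obtain the order of the minimax risk on $[\eta,1-\eta]^p$, given $f\ge r$ there, for all $0\le\eta\le1/4$ and $0<r\le1/4$. Away from the boundary, and until the risk reaches its trivial level, Stone's rate is multiplied by $r^{-\gamma}$, where $\gamma=(p+2)/(p+4)+1/(2+\delta)$. Hence the customary penalty $r^{-1}$ can be reduced if $\delta>p/2$. If $\delta<p/2$, every estimator misses it at some fixed distribution. A second, slower rate takes over when both $\eta$ and $r$ are small. In the interior regime with $r\to0$, we also find the exact minimax constant.

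**JEL Classification Codes:** C13; C14.

**MSC Codes:** 62G08; 62G20; 62C20.

**Keywords:** Beta kernel; exact constant; minimax lower bound; trimming; uniform convergence.

## 1 Introduction

A kernel regression estimator is a ratio, and it loses accuracy where the design density in its denominator is small. Uniform convergence is therefore usually stated on a set where this density is at least some $r_n\to0$, with a penalty attached to the rate. In Hansen (2008) the penalty is $r_n^{-1}$ for the Nadaraya-Watson estimator and $r_n^{-2}$ for the local linear estimator. Its size dictates how much trimming a two-step semiparametric procedure needs.

Hirukawa, Murtazashvili and Prokhorov (2021), henceforth HMP, carry this theory over to the beta kernel of Chen (1999). Let $\{(Y_i,\mathbf X_i)\}_{i=1}^n$ be i.i.d. in $\mathbb R\times[0,1]^p$, let $f$ be the density of $\mathbf X$, and put $m(\mathbf x):=E(Y\mid\mathbf X=\mathbf x)$ and $g:=mf$. Write $\mathbb K_{B(\mathbf x,\mathbf b)}$ for the product of the $Beta\{x_j/b_j+1,(1-x_j)/b_j+1\}$ densities, and define

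$$
\hat m_B(\mathbf x):=\frac{\sum_{i=1}^nY_i\mathbb K_{B(\mathbf x,\mathbf b)}(\mathbf X_i)}{\sum_{i=1}^n\mathbb K_{B(\mathbf x,\mathbf b)}(\mathbf X_i)} .
$$

We use a common boundary parameter for all coordinates, so that the estimation set is $\mathbb S:=[\eta,1-\eta]^p$. HMP assume that $f$ and $g$ are twice differentiable and that $E(|Y|^{2+\delta}\mid\mathbf X=\mathbf x)f(\mathbf x)$ is bounded. With $r_n:=\inf_{\mathbb S}f$, their Theorem 5 states that

$$
\sup_{\mathbb S}|\hat m_B-m|=O_p\Big\{r_n^{-1}\Big(\sum_{j=1}^pb_j+a_n\Big)\Big\},\qquad a_n:=\sqrt{\frac{\ln n}{n\sqrt{\prod_{j=1}^p(b_j\eta)}}}. \tag{1}
$$

On a fixed set, (1) agrees with the optimal rate of Stone (1982). Stone's lower bound, however, says nothing about the dependence on $r_n$ or $\eta$. This paper finds the optimal dependence on both, over all estimators. It makes four contributions.

First, we determine the order of the minimax risk jointly in $n$, $r$ and $\eta$, logarithms included. Away from the boundary the optimal penalty is $r^{-\gamma}$, where

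$$
\gamma:=\frac{p+2}{p+4}+\frac1{2+\delta}.
$$

The boundary parameter matters only when both $\eta$ and $r$ fall below the optimal bandwidth. The exponent of $n$ then changes, and the logarithmic factor differs among $p=1$, $p=2$ and $p\ge3$.

Second, we obtain the exact minimax constant in the interior regime as $r\to0$. It is approached by a ratio estimator whose numerator mixes two bandwidths in the proportion $(p+4):4$.

Third, we prove an almost sure lower bound at a distribution that does not change with $n$. Because $\gamma>1$ exactly when $\delta<p/2$, no estimator can satisfy (1) under HMP's conditions in that case.

Fourth, we give a corrected version of (1) for the beta kernel estimator with truncated responses. It improves on the optimized form of (1) when $\delta>p/2$. An explicit example shows that, for $p\ge2$, (1) needs a correction whatever the value of $\delta$.

The closest minimax results for regression with an uneven design are those of Bertin (2004) and Gaïffas (2005, 2007). They treat one regressor and homoskedastic Gaussian errors, and they impose smoothness on $m$ itself. With two derivatives, that formulation leads to the much smaller penalty $r^{-2/5}$. Our interior rate is instead related to that of Patschkowski and Rohde (2016) for a density near its small values. The method for the exact constant originates in Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). Ratio estimators with separate numerator and denominator bandwidths are studied by Comte and Marie (2021). The lower bounds for asymmetric kernels in Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026) concern particular density estimators under integrated losses. To our knowledge, the exponent $\gamma$, the boundary rate and the exact constant below are new.

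Section 2 presents the minimax results, and Section 3 draws their consequences for beta kernel smoothing. Section 4 offers closing remarks. Proofs are collected in the Appendix.

As for notation, $q:=2+\delta$, $\|\phi\|_{\mathbb S}:=\sup_{\mathbb S}|\phi|$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Positive constants $c$ and $C$ may change between occurrences but never depend on $n$, $r$ or $\eta$. We write $u\asymp v$ if $c\le u/v\le C$, and $u\sim v$ if $u/v\to1$.

## 2 Main Results

### 2.1 The Minimax Rate

Fix $\delta>0$, $C_1\ge1$ and $L\ge200$. For $r\in(0,1/4]$ and $\eta\in[0,1/4]$, let $\mathcal P(r,\eta)$ be the set of distributions that satisfy the following conditions.

**Assumption 1.** The observations are i.i.d., and $\mathbf X$ has a density $f$ on $[0,1]^p$.

**Assumption 2.** $f$ and $g$ are twice continuously differentiable on $(0,1)^p$, with $\|\nabla^2f\|\le L$ and $\|\nabla^2g\|\le L$.

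**Assumption 3.** $E(|Y|^{q}\mid\mathbf X=\mathbf x)f(\mathbf x)\le C_1$ on $(0,1)^p$.

**Assumption 4.** $f\ge r$ on $\mathbb S$.

Assumptions 1-3 are those of HMP, except that we make explicit the bound on derivatives that their proofs use. The restriction $L\ge200$ serves only to admit densities that are small on half of the hypercube. Both $f$ and $g$ extend to $[0,1]^p$ with Lipschitz gradients. By Jensen's inequality,

$$
|m|\le M:=(C_1/r)^{1/q}\quad\text{on }\mathbb S .
$$

Our object is the minimax risk

$$
R_n(r,\eta):=\inf_{\hat m}\sup_{P\in\mathcal P(r,\eta)}E\|\hat m-m\|_{\mathbb S},
$$

where the estimator may depend on all parameters of the class. Define

$$
h_0:=\Big(\frac{r\ln n}{n}\Big)^{\frac1{p+4}},\qquad s:=\max(\eta,r),\qquad z:=\frac{h_0}{s},\qquad\Lambda:=\ln(e+z),
$$

and

$$
h_*:=h_0\max(1,\zeta)^{\frac1{p+3}},\qquad
\zeta:=\begin{cases}z/(\Lambda\ln n)&\text{if }p=1,\\ z/\Lambda&\text{if }p=2,\\ z&\text{if }p\ge3.\end{cases}
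$$

**Theorem 1.** *There is $n_0$ such that, for all $n\ge n_0$, $r\in(0,1/4]$ and $\eta\in[0,1/4]$,*

$$
R_n(r,\eta)\asymp r^{-1/q}\min\Big(1,\frac{h_*^2}{r}\Big)
=\min\Big\{r^{-1/q},\ r^{-\gamma}\Big(\frac{\ln n}{n}\Big)^{\frac2{p+4}}\max(1,\zeta)^{\frac2{p+3}}\Big\}.
$$

*The constants and $n_0$ depend only on $(p,\delta,L,C_1)$.*

The term $r^{-1/q}$ is the order of the risk of the estimator $\hat m\equiv0$. If $\max(\eta,r)\ge h_0$, then $\zeta\le1$, and the other term is Stone's rate multiplied by $r^{-\gamma}$. Since $\gamma<3/2$, a penalty as large as $r^{-2}$ is never necessary in this regime.

The two parts of $\gamma$ have separate sources. Where $f$ is of order $r$, it can be estimated only with relative error $h_0^2/r$. This error is passed on to $m=g/f$, whose size may be $r^{-1/q}$. Indeed, our lower bounds hold even if $g$ is known.

The factor $\zeta$ reflects the fact that a nonnegative smooth function must be nearly flat where it is small, unless the point is close to the boundary. There it can rise linearly, and the additional observations obscure its small value. The next statement follows by substitution in Theorem 1.

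**Corollary 1.** *Let $r=n^{-\varrho}$ with $1/(p+3)<\varrho<2/(p+3)$, and let $0\le\eta\le r$. Then*

$$
R_n(r,\eta)\asymp r^{-1-1/q}\Big\{\frac{(\ln n)^{\min(p-2,\,1)}}{n}\Big\}^{\frac2{p+3}} .
$$

For $p=1$ the last factor is $(n\ln n)^{-1/2}$. A logarithmically divergent information integral produces the same factor in the translation problem of Woodroofe (1972).

### 2.2 The Exact Constant

Introduce the optimal recovery constant

$$
A_p:=\sup\Big\{\varphi(\mathbf 0):\ \varphi\in C^2(\mathbb R^p)\text{ has compact support},\ \sup\|\nabla^2\varphi\|\le1,\ \int\varphi^2\le1\Big\},
$$

which is positive and finite.

**Theorem 2.** *If $r\to0$, $h_0^2/r\to0$ and $h_0/\eta\to0$ as $n\to\infty$, then*

$$
R_n(r,\eta)\sim A_p\,C_1^{1/q}L^{\frac p{p+4}}\sqrt{\frac{p+4}{p+8}}\;r^{-\gamma}\Big\{\frac{8p}{(p+4)(p+8)}\,\frac{\ln(n/r)}{n}\Big\}^{\frac2{p+4}}.
$$

Apart from interpolation and clipping, the estimators that approach this constant have the form

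$$
\frac{(p+4)\,\hat g_h+4\,\hat g_H}{(p+8)\,\hat f_h}.
$$

Here $\hat f_h$, $\hat g_h$ and $\hat g_H$ are kernel averages, the responses are truncated, and the bandwidth $H$ is a large multiple of $h$. In the least favorable case $g$ is much smoother than $f$ relative to its size, so oversmoothing $g$ costs little. The share given to $\hat g_h$ is kept because its noise offsets part of the noise in $\hat f_h$.

### 2.3 A Strong Lower Bound for a Fixed Distribution

The least favorable distributions in Theorems 1 and 2 vary with $n$, whereas (1) concerns a single distribution on an expanding set. The exponent $\gamma$ persists in that setting.

**Theorem 3.** *Let $\alpha\ge4$ and $\eta=n^{-\beta}$ with $0<\beta<2/\{\alpha(p+2)\}$. For every sequence of estimators $\hat m_n$, there is a fixed distribution satisfying Assumptions 1-3, with $C_1=1$ and $L$ depending only on $\alpha$, such that $r_n=\inf_{\mathbb S}f\asymp\eta^\alpha$ and*

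$$
\liminf_{n\to\infty}\ r_n^{\gamma}\Big(\frac n{\ln n}\Big)^{\frac2{p+4}}\|\hat m_n-m\|_{\mathbb S}>0,\quad a.s.
$$

## 3 Applications

### 3.1 Attainability of the Customary Penalty

The right-hand side of (1) is minimized in order by the common smoothing parameter

$$
b^*:=\Big(\frac{\ln n}{n\eta^{p/2}}\Big)^{\frac2{p+4}}.
$$

For this choice $a_n=b^*$, and (1) reads $O_p(b^*/r_n)$. HMP's conditions on the tuning parameters of $\hat m_B$ then hold if $\eta\to0$, $r_n\to0$, $b^*/\eta\to0$ and $b^*/r_n\to0$.

**Corollary 2.** *Let $\delta<p/2$. Take $\alpha\ge4$ with $\alpha(p-2\delta)>pq$, and $\eta=n^{-\beta}$ with $0<\beta<2/\{\alpha(p+4)+p\}$. For every sequence of estimators $\hat m_n$, there is a fixed distribution for which HMP's conditions for (1) hold with $b_j=b^*$, and yet*

$$
\frac{\|\hat m_n-m\|_{\mathbb S}}{b^*/r_n}\to\infty,\quad a.s.
$$

### 3.2 Regression Estimation with the Beta Kernel

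HMP derive (1) by dividing an expansion of the numerator by an expansion of the denominator. This step multiplies the relative error of the denominator by $m$, which Assumption 3 allows to diverge. The following bound accounts for that factor and also exploits the smaller variance where $f$ is small. Put

$$
\omega_n:=\frac1r\sum_{j=1}^pb_j+\frac{a_n}{\sqrt r},
$$

and let $\bar m_B$ be $\hat m_B$ computed from the responses $Y_i\mathbf 1\{|Y_i|\le M\omega_n^{-2/q}\}$.

**Theorem 4.** *If $\max_jb_j/\eta\to0$ and $\omega_n\to0$, then for large $n$ and every $P\in\mathcal P(r,\eta)$, with probability at least $1-n^{-2}$,*

$$
\|\bar m_B-m\|_{\mathbb S}\le C\Big(r^{-1-1/q}\sum_{j=1}^pb_j+r^{-1/2-1/q}a_n\Big).
$$

The two terms balance at $b_j=r^{2/(p+4)}b^*$, where the bound is of order $r^{-\gamma}b^*$. For $\delta>p/2$ and $r\to0$, this is of smaller order than $b^*/r$. For fixed $\eta>0$ it is the minimax rate.

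The first term of the bound is attained by a noiseless example.

**Proposition 1.** *Let $p\ge2$, $\delta>0$ and $\alpha\ge4$. Let $c_\alpha$ be a normalizing constant, and set*

$$
f(\mathbf x)=c_\alpha\{x_1^\alpha+(x_2-1/2)^2\},\qquad Y=m(\mathbf X)=\frac{X_1^{\alpha(1-1/q)}}{X_1^\alpha+(X_2-1/2)^2}.
$$

*Then Assumptions 1-3 hold with $C_1=c_\alpha$ and some $L$, and $r_n=c_\alpha\eta^\alpha$. Suppose that $b_j=b$, $\eta\to0$, $b/r_n\to0$ and $a_n=O(b)$. At $\mathbf x_n:=(\eta,1/2,\dots,1/2)^\top$,*

$$
\hat m_B(\mathbf x_n)-m(\mathbf x_n)=-\tfrac14\,b\,\eta^{-\alpha(1+1/q)}\{1+o_p(1)\},
$$

*and the same holds for $\bar m_B$ with $r=r_n$.*

This error exceeds the order in (1) by the diverging factor $r_n^{-1/q}$.

## 4 Conclusion

Under the smoothness and moment conditions used for beta kernel regression, the interior penalty for a small design density is $r^{-\gamma}$. It coincides with $r^{-1}$ only when $\delta=p/2$. Expanding the estimation set has no further cost in rate until both $\eta$ and $r$ fall below $h_0$. Our estimators use the parameters of the class, and adaptation to them is not addressed here.

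## A Appendix

### A.1 Useful Lemmata

For a given $\omega\in(0,1]$, set $\tau:=M\omega^{-2/q}$ and $\bar Y:=Y\mathbf 1\{|Y|\le\tau\}$. Note that $M\ge1$ and $C_1=rM^q$. Assumption 3 and Lyapunov's inequality give

$$
|g(\mathbf u)|\le M\max\{f(\mathbf u),r\},\qquad E(Y^2\mid\mathbf X=\mathbf u)f(\mathbf u)\le M^2\max\{f(\mathbf u),r\}. \tag{A1}
$$

Moreover,

$$
E\big(|Y-\bar Y|\,\big|\,\mathbf X=\mathbf u\big)f(\mathbf u)\le C_1\tau^{1-q}=Mr\omega^{1+\delta/q},\qquad\tau=M\omega^{-1+\delta/q}. \tag{A2}
$$

Given estimates $\hat f$ and $\hat g$, their *clipped ratio* $\hat m$ is the projection of $\hat g/\hat f$ on $[-M,M]$, or zero if $\hat f=0$. It minimizes $|\hat g-t\hat f|$ over $|t|\le M$. Comparing with $t=m$ yields, on $\mathbb S$,

$$
f|\hat m-m|\le|\hat g-\hat m\hat f|+|\hat g-g|+M|\hat f-f|\le2\big(|\hat g-g|+M|\hat f-f|\big). \tag{A3}
$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, exceeds $\sqrt{2Vy}+By$ in absolute value with probability at most $2e^{-y}$.

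**Lemma A1.** *(i) If $\phi\ge0$ on $[0,1]^p$ has an $L'$-Lipschitz gradient and $0\le t\le\min(x_j,1-x_j)$, then $t|\partial_j\phi(\mathbf x)|\le\phi(\mathbf x)+L't^2/2$.*

*(ii) In $\mathcal P(r,\eta)$, the functions $f$, $g$ and their gradients are bounded by $C$. For $\mathbf x\in\mathbb S$,*

$$
\min(s,\sqrt r)\,\|\nabla f(\mathbf x)\|\le Cf(\mathbf x),\qquad\min(\eta,\sqrt r)\,\|\nabla g(\mathbf x)\|\le CMf(\mathbf x).
$$

**Lemma A2.** *Let $t\ge1$ and $F\ge r$. Suppose that a function $K$ satisfies*

$$
\int|K|\le C,\qquad\sup|K|\le\frac{Cnr\omega^2}{t},\qquad\int K^2(f+r)\le\frac{CFnr\omega^2}{t}.
$$

*Then, for all $y$ larger than some constant,*

$$
\Pr\Big\{\Big|\frac1n\sum_i\bar Y_iK(\mathbf X_i)-\int Kg\Big|+M\Big|\frac1n\sum_iK(\mathbf X_i)-\int Kf\Big|>yM\omega F\Big\}\le4e^{-cty}.
$$

The next two lemmata are versions of the hypercube argument and the optimal recovery duality of Korostelev (1993) and Donoho (1994). We prove them in the form needed here.

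**Lemma A3.** *Let $\xi_1,\dots,\xi_J$ be functions that vanish outside disjoint sets, with $E_0\xi_j=0$ and $|\xi_j|\le a<1$ under a distribution $P_0$. Let $I\ge(n+n^{3/4})\max_jE_0\xi_j^2$. Draw $\theta$ uniformly from $\{-1,1\}^J$, and then draw $n$ observations from $dP_\theta:=(1+\sum_j\theta_j\xi_j)\,dP_0$. Every estimator $\hat\theta$ satisfies*

$$
\Pr(\hat\theta=\theta)\le\exp\Big[-\frac J2\exp\Big\{-\sqrt I-\frac I{2(1-a)}\Big\}\Big]+e^{-\sqrt n/4}.
$$

*Suppose also that there are points $\mathbf x_j\in\mathbb S$ such that $m_\theta(\mathbf x_j)$ depends only on $\theta_j$, with its two values at least $2d$ apart. Then the same bound holds for $\Pr(\|\hat m-m_\theta\|_{\mathbb S}<d)$, for every $\hat m$.*

**Lemma A4.** *We have $0<A_p<\infty$, and the following hold for every $\varepsilon>0$.*

*(i) Some $\varphi$ admissible in the definition of $A_p$ has $\int\varphi=0$ and $\varphi(\mathbf 0)\ge A_p-\varepsilon$.*

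*(ii) There is a bounded $K$, supported in a closed ball $\mathbb B$ centered at $\mathbf 0$, such that for all $\phi\in C^2(\mathbb B)$,*

$$
\Big|\int K\phi-\phi(\mathbf 0)\Big|\le\frac{p(A_p+\varepsilon)}{p+4}\sup_{\mathbb B}\|\nabla^2\phi\|,\qquad\|K\|_2\le\frac{4(A_p+\varepsilon)}{p+4}.
$$

#### A.1.1 Proof of Lemma A1

Part (i) is the classical argument of Glaeser. It follows from

$$
0\le\phi(\mathbf x\pm t\mathbf e_j)\le\phi(\mathbf x)\pm t\,\partial_j\phi(\mathbf x)+L't^2/2.
$$

For (ii), integrating the Taylor expansion of $f$ about the center of the hypercube shows that $f\le C$ at the center. Part (i) bounds $\nabla f$ there, and Assumption 2 extends both bounds to all points. Then $|g|\le C_1^{1/q}f^{1-1/q}\le C$, and applying (i) to $g+C$ bounds $\nabla g$ in the same way.

Let $t=\min(s,\sqrt r)$. If $t\le\eta$, part (i) gives $t|\partial_jf(\mathbf x)|\le f(\mathbf x)+Lr/2$. Otherwise $t\le r$, and $t\|\nabla f\|\le Cr$. Since $r\le f(\mathbf x)$, the first inequality follows. For the second, apply (i) with $t=\min(\eta,\sqrt r)$ to $M(f+r)+g$, which lies between $0$ and $2M(f+r)$ by (A1), and then use the first inequality. ■

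#### A.1.2 Proof of Lemma A2

By (A1) and (A2), the variables $\bar Y_iK(\mathbf X_i)/n$ are bounded by $CM\omega F/t$, and their total variance is at most $C(M\omega F)^2/t$. The same holds for $MK(\mathbf X_i)/n$. Truncation shifts the mean by at most $CM\omega F$. Bernstein's inequality, applied with exponent $cty$ for a small $c$, gives the result. ■

#### A.1.3 Proof of Lemma A3

Replace $n$ by an independent Poisson sample size $\nu$ with mean $n+n^{3/4}$. The Poisson lower tail bound gives $\Pr(\nu<n)\le e^{-\sqrt n/4}$, so it suffices to bound the success probability in the new experiment.

The likelihood ratio with respect to $P_0$ is $\prod_j\mathcal L_j(\theta_j)$, where $\mathcal L_j(\pm1):=\prod_{i\le\nu}(1\pm\xi_{ji})$ and $\xi_{ji}$ is $\xi_j$ evaluated at observation $i$. Under $P_0$ these factors have mean one and are independent across $j$. The success probability is therefore at most

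$$
2^{-J}E_0\prod_j\max_\pm\mathcal L_j(\pm1)=\prod_j\Big\{1-\frac12E_0\min_\pm\mathcal L_j(\pm1)\Big\}.
$$

For $|x|\le a$ we have $\ln(1+x)\ge x-x^2/\{2(1-a)\}$. By Jensen's inequality,

$$
\ln E_0\min_\pm\mathcal L_j(\pm1)\ge-E_0\Big|\sum_{i\le\nu}\xi_{ji}\Big|-\frac{E_0\sum_{i\le\nu}\xi_{ji}^2}{2(1-a)}\ge-\sqrt I-\frac I{2(1-a)}.
$$

This proves the first statement. For the second, choose $\hat\theta_j$ according to which of the two values is nearer to $\hat m(\mathbf x_j)$. ■

#### A.1.4 Proof of Lemma A4

Suppose that $\|\nabla^2\phi\|\le1$ and $\int\phi^2\le1$ on a unit ball. The first-order Taylor polynomial at the center then has bounded $L^2$ norm, so $|\phi|+\|\nabla\phi\|\le C$ at the center. Hence $A_p<\infty$. Positivity is clear.

For (i), take a nearly optimal $\varphi$ and subtract $(\int\varphi)R^{-p}\chi\{(\cdot-\mathbf y)/R\}$. Here $\chi$ is a smooth compactly supported density, and $\mathbf y$ is chosen to make the supports disjoint. For large $R$ the Hessian bound is preserved, while the squared $L^2$ norm increases by $O(R^{-p})$. Renormalizing proves (i).

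For (ii), let $\mathbb B$ have radius $R\ge2$, and let $\|\nabla^2\phi\|\le1$ and $\int\phi^2\le1$ on $\mathbb B$. Multiply $\phi$ by $\chi_0(\cdot/R)$, where $\chi_0$ is a smooth $[0,1]$-valued function supported in the ball of radius $1/2$, with $\chi_0(\mathbf 0)=1$. By the first paragraph, the product has Hessian norm at most $1+C/R$. Thus, by homogeneity, every $\phi\in C^2(\mathbb B)$ satisfies

$$
|\phi(\mathbf 0)|\le(1+C/R)A_p\max\Big(\sup_{\mathbb B}\|\nabla^2\phi\|,\ \|\phi\|_{L^2(\mathbb B)}\Big).
$$

Extend the functional $(\nabla^2\phi,\phi)\mapsto\phi(\mathbf 0)$ to the product of the two normed spaces by the Hahn-Banach theorem. For large $R$, this provides $K\in L^2(\mathbb B)$ and $B>0$ with

$$
\Big|\int K\phi-\phi(\mathbf 0)\Big|\le B\sup_{\mathbb B}\|\nabla^2\phi\|,\qquad B+\|K\|_2<A_p+\varepsilon .
$$

To make $K$ bounded, truncate it and add back the orthogonal projection of the removed part on the affine functions. The change is arbitrarily small in $L^2$ and is orthogonal to affine functions. By Taylor's formula, the last display remains valid with a slightly larger $B$.

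Finally, replacing $K$ by $\lambda^{-p}K(\cdot/\lambda)$ changes $(B,\|K\|_2)$ into $(\lambda^2B,\lambda^{-p/2}\|K\|_2)$. At the $\lambda$ that minimizes their sum, these numbers are in the ratio $p:4$. ■

### A.2 Proof of Theorem 1

The definitions imply that

$$
\frac{nh_*^{p+4}}r\ge\ln n\qquad\text{and}\qquad\frac{nh_*^{p+3}s}{r}\ge\frac\zeta z\ln n=\begin{cases}1/\Lambda&(p=1),\\ (\ln n)/\Lambda&(p=2),\\ \ln n&(p\ge3).\end{cases} \tag{A4}
$$

The first relation is an equality if $\zeta\le1$, and the second if $\zeta\ge1$. Since $r\le s$, it follows that $h_*\le(\ln n/n)^{1/(p+4)}$.

**For the upper bound.** If $h_*^2>r$, use $\hat m\equiv0$. Assume now that $h_*^2\le r$. Then (A4) gives $h_*\ge n^{-1/(p+2)}$, so that $z\le1/r\le n$ and $\Lambda\le C\ln n$. Put

$$
h:=1/\lceil1/h_*\rceil\in[h_*/2,h_*],\qquad\omega:=h^2/r,\qquad\sigma:=\min(s,h).
$$

We estimate $f$ and $g$ at the nodes of the grid with mesh $h$ on $[0,1]^p$ and then interpolate.

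*Step 1: kernels.* For $0<\sigma'\le h$, let $\ell(\sigma'):=\ln(1+h/\sigma')$. On $[0,h]$ define

$$
K^{(\sigma')}(u):=\frac1{\ell(\sigma')(\sigma'+u)}-\frac{12\mu(u-h/2)}{h^3},\qquad\mu:=\int_0^h\frac{u\,du}{\ell(\sigma')(\sigma'+u)}\le\frac h{\ell(\sigma')}.
$$

This kernel has integral one and first moment zero, and $|K^{(\sigma')}(u)|\le13/\{\ell(\sigma')(\sigma'+u)\}$.

For a node $\mathbf v$, let $\mathcal J$ be the set of coordinates with $v_j\in\{0,1\}$. Let $K_{\mathbf v}$ be the product of the following factors:

- the uniform density on $[v_j-h,v_j+h]$, for $j\notin\mathcal J$;
- $K^{(\sigma)}(|u_j-v_j|)$, for $j\in\mathcal J$ when $|\mathcal J|=1$;
- $K^{(h)}(|u_j-v_j|)$, for $j\in\mathcal J$ when $|\mathcal J|\ge2$.

Set $\hat f(\mathbf v):=n^{-1}\sum_iK_{\mathbf v}(\mathbf X_i)$ and $\hat g(\mathbf v):=n^{-1}\sum_i\bar Y_iK_{\mathbf v}(\mathbf X_i)$. The kernel reproduces affine functions and has $\int|K_{\mathbf v}|\le C$. Hence $\int K_{\mathbf v}f$ and $\int K_{\mathbf v}g$ are within $Ch^2=C\omega r$ of $f(\mathbf v)$ and $g(\mathbf v)$.

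*Step 2: errors at the nodes.* Let $F_{\mathbf v}:=r+f(\mathbf v)+\sigma\|\nabla f(\mathbf v)\|$. Use Taylor's formula, together with Lemma A1(i) at $t=h$ for $j\notin\mathcal J$. On the support of $K_{\mathbf v}$ this gives

$$
f(\mathbf u)+r\le CF_{\mathbf v}\Big(1+\sum_{j\in\mathcal J}\frac{|u_j-v_j|}\sigma\Big).
$$

Consequently $\sup|K_{\mathbf v}|\le C/V_{\mathbf v}$ and $\int K_{\mathbf v}^2(f+r)\le CF_{\mathbf v}/V_{\mathbf v}$, where

$$
V_{\mathbf v}:=\begin{cases}h^p&\text{if }|\mathcal J|=0,\\ h^{p-1}\sigma\ell(\sigma)&\text{if }|\mathcal J|=1,\\ h^{p-1}\sigma&\text{if }|\mathcal J|\ge2.\end{cases}
$$

Let $t_{\mathbf v}:=1$ at the $2^p$ vertices of the hypercube and $t_{\mathbf v}:=\ln n$ at all other nodes. We claim that

$$
nr\omega^2V_{\mathbf v}=nh^4V_{\mathbf v}/r\ge ct_{\mathbf v}.
$$

If $|\mathcal J|=0$ or $\sigma=h$, this follows from the first part of (A4). Otherwise $\sigma=s$ and $\ell(\sigma)\ge c\Lambda$, and it follows from the second part. For the vertices when $p=2$, we also use $\Lambda\le C\ln n$.

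Lemma A2 thus applies at every node. As there are at most $n^C$ nodes, a union bound shows that

$$
T:=\max_{\mathbf v}\frac{|\hat g(\mathbf v)-g(\mathbf v)|+M|\hat f(\mathbf v)-f(\mathbf v)|}{M\omega F_{\mathbf v}}
$$

satisfies $\Pr(T>y)\le Ce^{-cy}$. In particular $ET^2\le C$.

*Step 3: interpolation.* Extend $\hat f$ and $\hat g$ by multilinear interpolation. The weights $\lambda_{\mathbf v}(\mathbf x)$ are nonnegative and reproduce affine functions, so the interpolation errors of $f$ and $g$ are at most $Ch^2$. For $\mathbf x\in\mathbb S$, Lemma A1(ii) gives

$$
\sum_{\mathbf v}\lambda_{\mathbf v}(\mathbf x)F_{\mathbf v}\le r+f(\mathbf x)+\sigma\|\nabla f(\mathbf x)\|+Ch^2\le Cf(\mathbf x).
$$

By (A3), the clipped ratio satisfies $\|\hat m-m\|_{\mathbb S}\le CM\omega(1+T)$. This proves the upper bound.

**For the lower bound.** We describe a distribution by giving each value $y$ of $Y$ its *sub-density* $\Pr(Y=y\mid\mathbf X=\mathbf u)f(\mathbf u)$. Let $\pi(\mathbf u):=64\max(u_1-1/2,0)^3$, which is a density with $\|\nabla^2\pi\|\le192$.

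Fix a $C^2$ function $\varphi_0$ that is supported in $(-1,1)^p$, is even in each coordinate, and equals a constant $c_0>0$ on $[-1/2,1/2]^p$. Choose it so that $\int\varphi_0=0$, $|\varphi_0|\le1$ and $\|\nabla^2\varphi_0\|\le1$.

Redefine $h:=\kappa\min(h_*,\sqrt r)$ for a small constant $\kappa\le1/2$. If $\zeta\le1$ or $s>h/2$, let $k:=0$. Otherwise let $k:=1$ for $p\le2$ and $k:=2$ for $p\ge3$.

Take centers $\mathbf v_1,\dots,\mathbf v_J$ whose first $k$ coordinates are zero and whose other coordinates run over a grid of spacing $2h$ in $[1/4,3/8]^{p-k}$. For large $n$, we have $J\ge n^{1/(2p+8)}$ if $k<p$, and $J=1$ if $k=p=1$. Put $\phi_j:=h^2\varphi_0\{(\cdot-\mathbf v_j)/h\}$. By evenness, each $\phi_j$ integrates to zero over $[0,1]^p$. Define

$$
f_0(\mathbf u):=2r+\frac r{4s}\sum_{l=1}^ku_l+c_\pi\pi(\mathbf u),\qquad f_\theta:=f_0+\sum_j\theta_j\phi_j,
$$

where $c_\pi\in[1/4,1]$ makes the total mass one.

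Give $Y=M$ the sub-density $r$ and $Y=0$ the sub-density $f_\theta-r$. Since $|\phi_j|\le r/4$, $g\equiv Mr$ and $M^qr=C_1$, these distributions belong to $\mathcal P(r,\eta)$. They have the form in Lemma A3, with $\xi_j=\mathbf 1\{Y=0\}\phi_j/(f_0-r)$ and $a=1/4$.

Because $f_0-r\ge r(s+u_1+\dots+u_k)/(4s)$, integration gives

$$
nE_0\xi_j^2\le\frac{Cn}{r}\times\begin{cases}h^{p+4}&(k=0),\\ h^{p+3}s\ln(1+h/s)&(k=1),\\ h^{p+3}s&(k=2).\end{cases}
$$

If $\zeta>1$ and $k=0$, then $h^{p+4}\le2h^{p+3}s$. If $k=1$, then $h/s\le z^2$, so that $\ln(1+h/s)\le2\Lambda$. The equality cases of (A4) now show that we may take $I=C\kappa\ln n$ when $k<p$, and $I=C$ when $k=p=1$. For small $\kappa$ and large $n$, the bound in Lemma A3 is at most $1-c$ in both cases.

Let $\mathbf x_j\in\mathbb S$ be $\mathbf v_j$ with its first $k$ coordinates replaced by $\eta$. When $k\ge1$, we have $\eta\le s\le h/2$. In all cases, therefore,

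$$
m_\theta(\mathbf x_j)=\frac{Mr}{f_0(\mathbf x_j)+\theta_jc_0h^2},\qquad 2r\le f_0(\mathbf x_j)\le\frac{5r}2.
$$

The two values are at least $cMh^2/r$ apart. Lemma A3 yields $R_n(r,\eta)\ge cMh^2/r$, as required. ■

### A.3 Proof of Theorem 2

Let $w:=(p+4)/(p+8)$, and define $h$ and $\omega$ by

$$
\frac{nL^2h^{p+4}}{(1-w)r}=\frac{2p}{p+4}\ln\frac nr,\qquad\omega:=\frac{h^2}r. \tag{A5}
$$

The hypotheses imply $\ln(n/r)\asymp\ln n$. Hence $h\asymp h_0$, $\omega\to0$, $h/\eta\to0$ and $M\to\infty$. Both sides of the first equation in (A5) are asymptotic to $2p\ln(1/h)$. The assertion is equivalent to $R_n(r,\eta)\sim\sqrt w\,A_pLM\omega$. Fix a small $\varepsilon>0$.

**For the lower bound.** Take $\varphi$ from Lemma A4(i). Choose $J\asymp h^{-p}$ centers $\mathbf x_j\in[1/4,3/8]^p$ so that the functions $\phi_j:=Lh^2\varphi\{(\cdot-\mathbf x_j)/h\}$ have disjoint supports. For large $n$, these supports lie in $(0,1/2)^p$ and $|\phi_j|\le\varepsilon r$.

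Put $\rho:=(1+\varepsilon)r$ and $M':=(1+2\varepsilon)^{-1/q}M$. Give $Y=0$ the sub-density $(1-\rho)\pi$, and give $Y=\pm M'$ the sub-densities

$$
\frac12\Big\{\rho(1\pm\sqrt w)+\sum_j\theta_j\phi_j\Big\}.
$$

Then $f_\theta=\rho+\sum_j\theta_j\phi_j+(1-\rho)\pi\ge r$ and $g\equiv M'\rho\sqrt w$. Assumption 3 holds because $M'^q(1+2\varepsilon)r=C_1$. These distributions thus belong to $\mathcal P(r,\eta)$.

In Lemma A3, $\xi_j=\phi_j/\{\rho(1\pm\sqrt w)\}$ on $\{Y=\pm M'\}$. Hence $a\to0$ and

$$
nE_0\xi_j^2=\frac{n\int\phi_j^2}{\rho(1-w)}\le\frac{2+o(1)}{1+\varepsilon}\ln J .
$$

The bound in Lemma A3 therefore tends to zero. Half the distance between the two values $g/\{\rho\pm Lh^2\varphi(\mathbf 0)\}$ of $m_\theta(\mathbf x_j)$ is at least $M'\sqrt w\,Lh^2(A_p-\varepsilon)/\rho$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lower bound.

**For the upper bound.** Take $K$ from Lemma A4(ii), and put $K_h:=h^{-p}K(\cdot/h)$ and $H:=h/\varepsilon$. Divide $\mathbb S$ into equal cubes with side between $\varepsilon h/2$ and $\varepsilon h$. The number $N$ of nodes satisfies $\ln N\sim p\ln(1/h)$. At each node $\mathbf v$ set

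$$
\hat f(\mathbf v):=\frac1n\sum_iK_h(\mathbf X_i-\mathbf v),\qquad\hat g(\mathbf v):=\frac1n\sum_i\bar Y_i\{wK_h+(1-w)K_H\}(\mathbf X_i-\mathbf v).
$$

Interpolate both multilinearly, and let $\hat m$ be their clipped ratio. Since $H/\eta\to0$, the kernels are supported inside the hypercube for large $n$. All remainders below are for fixed $\varepsilon$ and are uniform over $\mathcal P(r,\eta)$ and over locations.

*Step 1: preliminary bounds.* We have $h=o\{\min(\eta,\sqrt r)\}$. By Lemma A1(ii) and Taylor's formula, for $\mathbf x\in\mathbb S$ and $\|\mathbf u-\mathbf x\|=O(h)$,

$$
f(\mathbf u)=f(\mathbf x)\{1+o(1)\},\qquad g(\mathbf u)=g(\mathbf x)+o\{Mf(\mathbf x)\},\qquad m(\mathbf u)=m(\mathbf x)+o(M). \tag{A6}
$$

Lemma A2 thus applies to $K_h(\cdot-\mathbf v)$ and $K_H(\cdot-\mathbf v)$, with $F=f(\mathbf v)$ and $t=\ln n$. As in Steps 2 and 3 of Section A.2, the variables

$$
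\|\hat f/f-1\|_{\mathbb S}/\omega\qquad\text{and}\qquad\|\hat m-m\|_{\mathbb S}/(M\omega) \tag{A7}
$$

have bounded second moments. It therefore suffices to bound the loss on an event whose probability tends to one.

*Step 2: sharp bounds at the nodes.* Write $\hat g(\mathbf v)-m(\mathbf v)\hat f(\mathbf v)=n^{-1}\sum_iU_i$, where

$$
U_i:=\{w\bar Y_i-m(\mathbf v)\}K_h(\mathbf X_i-\mathbf v)+(1-w)\bar Y_iK_H(\mathbf X_i-\mathbf v).
$$

Let $t:=|m(\mathbf v)|/M\in[0,1]$ and $S(t)^2:=w^2-(2w-1)t^2$. The smoothing bias of $\hat g$ is $O(h^2)=o(Mh^2)$, and its truncation bias is $o(Mh^2)$ by (A2). Lemma A4(ii) then gives

$$
|EU_i|\le MLh^2\Big\{\frac{p(A_p+\varepsilon)}{p+4}\,t+o(1)\Big\}.
$$

By (A1), (A2) and (A6), on the kernel supports,

$$
E\big[\{w\bar Y-m(\mathbf v)\}^2\mid\mathbf X=\mathbf u\big]f(\mathbf u)\le M^2f(\mathbf v)\{S(t)^2+o(1)\}.
$$

Minkowski's inequality yields

$$
(EU_i^2)^{1/2}\le M\|K\|_2\sqrt{f(\mathbf v)/h^p}\,\{S(t)+\varepsilon^{p/2}+o(1)\}.
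$$

Apply Bernstein's inequality with $y=\ln N+\sqrt{\ln n}$. Its linear term is $O\{\tau\ln n/(nh^p)\}=o(Mh^2)$, by (A2) and (A5). Also, $2y/n\sim L^2h^{p+4}/\{(1-w)r\}$ and $f(\mathbf v)\ge r$. With probability tending to one, all nodes thus satisfy

$$
\frac{|\hat g(\mathbf v)-m(\mathbf v)\hat f(\mathbf v)|}{f(\mathbf v)}\le(A_p+\varepsilon)LM\omega\Big\{\frac p{p+4}\,t+\frac4{p+4}\,\frac{S(t)+\varepsilon^{p/2}}{\sqrt{1-w}}+o(1)\Big\}.
$$

Our choice of $w$ gives $(2w-1)/(1-w)=p/4$ and $w/(1-w)=(p+4)/4$. By convexity of the square, for every $t\in[0,1]$,

$$
\Big\{\frac p{p+4}\,t+\frac4{p+4}\frac{S(t)}{\sqrt{1-w}}\Big\}^2\le\frac p{p+4}\,t^2+\frac4{p+4}\,\frac{w^2-(2w-1)t^2}{1-w}=w .
$$

*Step 3: interpolation.* For $\mathbf x\in\mathbb S$,

$$
\begin{aligned}
\hat g(\mathbf x)-m(\mathbf x)\hat f(\mathbf x)={}&\sum_{\mathbf v}\lambda_{\mathbf v}\{\hat g(\mathbf v)-m(\mathbf v)\hat f(\mathbf v)\}+\sum_{\mathbf v}\lambda_{\mathbf v}\{m(\mathbf v)-m(\mathbf x)\}\{\hat f(\mathbf v)-f(\mathbf v)\}\\
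&+\sum_{\mathbf v}\lambda_{\mathbf v}\{g(\mathbf v)-m(\mathbf x)f(\mathbf v)\}.
\end{aligned}
$$

Step 2 bounds the first sum. The second is $o_p\{M\omega f(\mathbf x)\}$ by (A6) and (A7). The third is the interpolation error of $g-m(\mathbf x)f$, which vanishes at $\mathbf x$, so it is at most $pLM\varepsilon^2h^2$ in absolute value.

Divide by $\hat f(\mathbf x)=f(\mathbf x)\{1+o_p(1)\}$, and note that clipping cannot increase the error. Together with Step 1, this gives

$$
\limsup_{n\to\infty}\frac{R_n(r,\eta)}{LM\omega}\le(A_p+\varepsilon)\Big(\sqrt w+\frac{\varepsilon^{p/2}}{\sqrt{1-w}}\Big)+p\varepsilon^2 .
$$

Letting $\varepsilon\to0$ completes the proof. ■

### A.4 Proof of Theorem 3

For a small constant $\kappa>0$, put

$$
n_k:=2^k,\qquad\eta_k:=n_k^{-\beta},\qquad h_k:=\kappa\Big(\frac{\eta_k^\alpha\ln n_k}{n_k}\Big)^{\frac1{p+4}}.
$$

The condition on $\beta$ gives $h_k^2/\eta_k^\alpha\to0$, and in particular $h_k=o(\eta_k^2)$. For $k\ge k_0$, the slab $(\eta_k,\eta_{k-1})\times[1/4,3/4]^{p-1}$ therefore contains $J_k\ge cn_k^\beta$ disjoint cubes of side $2h_k$. Call their centers $\mathbf x_{kj}$, and put $\phi_{kj}:=h_k^2\varphi_0\{(\cdot-\mathbf x_{kj})/h_k\}$. Take $k_0$ so large that $|\phi_{kj}(\mathbf u)|\le u_1^\alpha$. For an infinite array of signs, let

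$$
f_\theta(\mathbf u):=(\alpha+1)u_1^\alpha+\sum_{k\ge k_0}\sum_{j\le J_k}\theta_{kj}\phi_{kj}(\mathbf u).
$$

Give $Y=u_1^{-\alpha/q}$ the sub-density $u_1^\alpha$ and $Y=0$ the sub-density $f_\theta-u_1^\alpha$.

The supports of the $\phi_{kj}$ are disjoint and locally finite in $(0,1)^p$, so $f_\theta$ is $C^2$ there with bounded Hessian. The same is true of $g=u_1^{\alpha(1-1/q)}$, whose exponent exceeds two. Moreover, $E(|Y|^q\mid\mathbf X)f_\theta=1$ and $\alpha u_1^\alpha\le f_\theta\le(\alpha+2)u_1^\alpha$. Assumptions 1-3 thus hold, and $r_n\asymp\eta^\alpha$.

Draw the signs independently and uniformly. For $n_k\le n<n_{k+1}$ with $k$ large, the points $\mathbf x_{kj}$ lie in $\mathbb S$. Condition on all signs outside stage $k$, and apply Lemma A3 with

$$
\xi_j=\mathbf 1\{Y=0\}\frac{\phi_{kj}}{\alpha u_1^\alpha},\qquad a=\frac14,\qquad I=C\kappa\ln n.
$$

The two values of $m_\theta(\mathbf x_{kj})$ are at least $2d_n$ apart, where

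$$
d_n:=c\,\eta_k^{-\alpha(1+1/q)}h_k^2\asymp r_n^{-\gamma}(\ln n/n)^{2/(p+4)}.
$$

For small $\kappa$ and large $n$, it follows that

$$
\Pr(\|\hat m_n-m_\theta\|_{\mathbb S}<d_n)\le\exp(-n^{\beta/2})+e^{-\sqrt n/4}.
$$

These probabilities are summable. By the Borel-Cantelli lemma, under the joint law of the signs and the data, the loss is at least $d_n$ for all large $n$, almost surely. By Fubini's theorem, the same holds $P_\theta$-almost surely for almost every fixed $\theta$. ■

### A.5 Proof of Corollary 2

The bound on $\beta$ implies the condition of Theorem 3, and it also gives $b^*/\eta^\alpha\to0$. Hence HMP's conditions hold for the distribution provided by Theorem 3. The ratio of the lower bound in that theorem to $b^*/r_n$ has order $\eta^{p/(p+4)-\alpha(\gamma-1)}$. Since $\gamma-1=(p-2\delta)/\{q(p+4)\}$, the exponent is negative. ■

### A.6 Proof of Theorem 4

We use Lemmata A1-A3 of HMP. If $b/\eta\to0$ and $\vartheta$ has the univariate beta kernel $K_{B(x,b)}$ as its density, they state that, uniformly in $x\in[\eta,1-\eta]$ and $u\in[0,1]$,

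$$
|E\vartheta-x|+E(\vartheta-x)^2\le Cb,\qquad K_{B(x,b)}(u)\le\frac C{\sqrt{b\eta}},\qquad\Big|\frac{\partial K_{B(x,b)}(u)}{\partial x}\Big|\le\frac C{b^{5/2}\eta^{1/2}}.
$$

HMP also assume $\eta\to0$, but their proofs of these bounds do not use it.

Write $K:=\mathbb K_{B(\mathbf x,\mathbf b)}$ for $\mathbf x\in\mathbb S$, and take $\omega=\omega_n$. By Lemma A1(ii) and Taylor's formula,

$$
\Big|\int Kf-f(\mathbf x)\Big|+\Big|\int Kg-g(\mathbf x)\Big|\le C\sum_jb_j\le Cr\omega .
$$

In addition,

$$
\sup K\le\frac{Cna_n^2}{\ln n}\le\frac{Cnr\omega^2}{\ln n},\qquad\int K^2(f+r)\le Cf(\mathbf x)\sup K. \tag{A8}
$$

Lemma A2 therefore applies with $F=f(\mathbf x)$ and $t=\ln n$.

Since $\omega\to0$, each of $1/b_j$, $1/\eta$, $1/r$, $1/\omega$ and $\tau$ is bounded by a power of $n$. So are the Lipschitz constants on $\mathbb S$ of the averages $\hat g$ and $\hat f$ that form $\bar m_B$. A union bound over a grid of mesh $n^{-C}$ now gives

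$$
|\hat g-g|+M|\hat f-f|\le CM\omega f\quad\text{on }\mathbb S,
$$

with probability at least $1-n^{-2}$. On this event $\hat f\ge f/2$ for large $n$, and hence $|\bar m_B-m|\le CM\omega$. ■

### A.7 Proof of Proposition 1

Here $g=c_\alpha x_1^{\alpha(1-1/q)}$ and $m^qf\le c_\alpha$, which verifies the assumptions. With $r=r_n$, we have $f(\mathbf x_n)=r$ and $m(\mathbf x_n)=M=\eta^{-\alpha/q}$.

Let $(\vartheta_1,\dots,\vartheta_p)$ have density $K:=\mathbb K_{B(\mathbf x_n,\mathbf b)}$. The moment formulae of the beta distribution give, for fixed $\nu>0$,

$$
E\vartheta_1^\nu=\frac{\Gamma(\eta/b+1+\nu)\,\Gamma(1/b+2)}{\Gamma(\eta/b+1)\,\Gamma(1/b+2+\nu)}=\eta^\nu\{1+O(b/\eta)\},\qquad E\Big(\vartheta_2-\frac12\Big)^2=\frac b{4(1+3b)}.
$$

Because $b/\eta=o(b/r)$,

$$
\frac{\int Kf}{f(\mathbf x_n)}=1+\frac b{4\eta^\alpha}+o\Big(\frac br\Big),\qquad\frac{\int Kg}{g(\mathbf x_n)}=1+o\Big(\frac br\Big).
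$$

By (A1) and (A8), the standard deviations of the two sample averages, relative to $f(\mathbf x_n)$ and $g(\mathbf x_n)$, are $O(a_n/\sqrt r)=o(b/r)$. This holds with or without truncation. Since $\omega_n\asymp b/r$, (A2) shows that the relative truncation bias is also $o(b/r)$. Taking the ratio proves the result. ■
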